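# A Factorial Lower Bound for Smoothing Newton Methods in Rank-one Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real phase retrieval from $n$ Gaussian measurements in dimension $d$. Maunu and Abreu interpreted Bures-Wasserstein gradient descent (BWGD) as a Newton method and gave a local bound of order $5/4$ for a smoothed variant. We determine how fast these methods can be when one guarantee must cover every signal. For $n\ge Cd$ and $\log^2(n/d)\le T\le d/2$, the worst-case contraction of $T$ steps of BWGD is
$$\left(\Theta(1)\,\frac dn\sqrt{\frac{\log(nT/d)}{T}}\right)^{T}.$$
In high dimension, no choice of smoothing parameters, bounded step sizes and bounded momentum beats $(d/(4n\sqrt T))^T$, even with hindsight. The optimal uniform rate is therefore $T^{-(1/2+o(1))T}$. It is superlinear, it has no order greater than one, and it is attained without smoothing.

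## I. Introduction

Real phase retrieval asks for a signal $u_\star\in\mathbb R^d$ given the magnitudes of $n$ linear measurements. Equivalently, it asks for the matrix $u_\star u_\star^\top$ given rank-one measurements. Since a sensing system is built once and used on many inputs, one often wants a *uniform* guarantee, which holds for all signals on a single draw of the sensing vectors. Gradient methods have uniform linear rates [4]. The prox-linear method has a uniform quadratic rate, but it solves a convex program at each step [7].

Maunu and Abreu [14] pursue Newton-type speed at the price of a gradient step. They observe that, after whitening, the BWGD iteration of [15] is Newton's method for the amplitude loss. For a dynamically smoothed version and a fixed unit signal, they give the recursion $\|u_{t+1}-u_\star\|^2\le 2\|u_t-u_\star\|^{5/2}$. It applies in a ball whose radius $r_\star$ is set by the smallest measurement, and $r_\star$ has no positive lower bound over signals. They ask for tighter results and for the optimal smoothing schedule.

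We answer these questions for uniform guarantees. The mechanism is as follows. A signal can prescribe $d-1$ of its own measurements. Divide these into $T$ blocks of size $k\approx d/T$. Sign errors on a block of magnitude $s$ disturb the other measurements by about $s\sqrt{dk}/n$, which hides the signs of a second block of that magnitude. The blocks must then be resolved one at a time, and each step gains a factor of only $d/(n\sqrt T)$. We show that smoothing cannot avoid this obstruction, and that no signal is much worse.

### A. Contributions

- **The uniform rate of BWGD:** We prove upper and lower bounds that agree up to an absolute constant per step, including the logarithm. The worst-case time to exact recovery lies between $d/2$ and $3d+O(\log n)$.
- **A lower bound for every schedule:** We construct one signal and one initial point that defeat all smoothing schedules simultaneously, including those that know the signal. The bound allows bounded linear combinations of all past iterates and gradients.
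- **Optimal iteration complexity:** For fixed $n/d\ge C$ and $d\to\infty$, this class of methods needs $(2+o(1))\log(1/\tau)/\log\log(1/\tau)$ iterations to guarantee accuracy $\tau\to0$. Unsmoothed BWGD achieves this count.

### B. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_n=\|x\|/\sqrt n$. The vector $x_R$ agrees with $x$ on $R$ and is zero elsewhere, and $M_{RR}$ is a principal submatrix. The letters $c,C$ denote positive absolute constants that may change between occurrences. We do not optimize them.

## II. Background

We set up the problem in Section II-A, rewrite BWGD in Section II-B, and discuss earlier work in Section II-C.

### A. Problem Formulation

Let $A\in\mathbb R^{n\times d}$ be the sensing matrix, and let $\tilde A=A(A^\top A/n)^{-1/2}$ be its whitening, with rows $\tilde a_i^\top$. Cholesky whitening differs only by a rotation of $\mathbb R^d$. We work in whitened coordinates and put
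$$z=\tilde Au_\star,\qquad y=|z|,\qquad P=\tilde A\tilde A^\top/n,\qquad p=d/n.$$
Thus $P$ is the orthogonal projection onto the range of $A$, and $\|\tilde Au\|_n=\|u\|$. The smoothed objective of [14] is
$$F_\epsilon(u)=\frac1{2n}\sum_{i=1}^n\Big(\sqrt{(\tilde a_i^\top u)^2+\epsilon\|\tilde a_i\|^2}-\sqrt{y_i^2+\epsilon\|\tilde a_i\|^2}\Big)^2 .$$
With $v=\tilde Au$, its gradient satisfies
$$\tilde A\nabla F_\epsilon(u)=v-P\big(\phi(v_i,y_i,\epsilon\|\tilde a_i\|^2)\big)_{i\le n},\qquad \phi(v,y,\mu)=v\sqrt{\frac{y^2+\mu}{v^2+\mu}}.\tag{1}$$
When $v=\mu=0$, either value $\phi=\pm y$ is allowed. We also set $\phi(v,y,\infty)=v$.

### B. Connection to Sign Errors

BWGD is the iteration $u_{t+1}=u_t-\nabla F_0(u_t)$. By (1), it coincides with the error reduction method [8, 9]. Let $e_t=z-\tilde Au_t$, and let $f_{t+1}$ be the restriction of $z$ to the coordinates whose sign $u_t$ gets wrong. Then
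$$e_{t+1}=2Pf_{t+1},\qquad f_{t+1,i}=\begin{cases}z_i,& e_{t,i}/z_i>1,\\ 0,& e_{t,i}/z_i<1\text{ or }z_i=0,\end{cases}\tag{2}$$
with either value allowed at a tie. In particular,
$$|f_{t+1,i}|\le|e_{t,i}|,\qquad \|f_{t+1}\|^2\le\langle f_{t+1},e_t\rangle.\tag{3}$$

### C. Related Work

**Alternating minimization.** Waldspurger [23] proved local linear convergence without resampling. Ghosh and Ramchandran [10] obtained the exponent $3/2$ for mixed regression, and Chandrasekher, Pananjady and Thrampoulidis [3] showed that it is sharp for phase retrieval. These two results use a fixed signal and fresh samples at each step. We know of no earlier uniform superlinear rate for this iteration, nor of a corresponding lower bound.

**Newton-type methods.** The quadratic rate of Duchi and Ruan [7] shows that more expensive steps escape our lower bound. Rates of the form $T^{-T/2}$ are known as upper bounds for quasi-Newton methods [12, 20]. Like those analyses, ours bounds a product of contraction factors through a sum, although the quantity summed is different. This fits the analogy with quasi-Newton methods drawn in [14].

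**Lower bounds for first-order methods.** Celentano, Montanari and Wu [2] and Montanari and Wu [16] reduce first-order methods to scalar Gaussian channels. We adapt the orthogonalization idea of [16], using the conditioning technique for rotationally invariant matrices [19, 21]. The lower bounds in [2, 16] concern a signal independent of the design and update rules fixed in advance. Here the signal depends on the design, the updates may be discontinuous, and their parameters may depend on everything.

**Data-dependent directions.** Gaussian data have non-Gaussian projections when $n$ is proportional to $d$ [1, 17]. We produce such a projection by combining a second moment computation for spiked covariance models, as in [18], with Talagrand's transport inequality [22].

## III. Method

We consider two classes of iterations. A *damped run* is a sequence
$$u_{t+1}=u_t-\eta_t\nabla F_{\epsilon_t}(u_t),\qquad \eta_t\in[0,1],\quad\epsilon_t\ge0.$$
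BWGD has $(\eta_t,\epsilon_t)=(1,0)$. The algorithm BWGD-DS of [14] has $\eta_t=1/(1+\epsilon_t)$, so it is a damped run under any schedule.

To allow memory and longer steps, call $u_0,\dots,u_T$ a *$B$-bounded run* if
$$u_{t+1}=\sum_{s\le t}\big(\alpha_{ts}u_s+\alpha'_{ts}\nabla F_{\epsilon_s}(u_s)\big),\qquad |\alpha_{ts}|,|\alpha'_{ts}|\le B,\quad \epsilon_s\ge0,\tag{4}$$
and $\|u_t\|\ge\|u_\star\|/B$ for $t<T$. Neither definition restricts how the parameters are found.

A simple example shows why uniformity matters for the schedules in [14].

**Proposition 1.** *Let $n>d\ge2$, and suppose every $d$ rows of $A$ are independent. Run BWGD-DS with $\epsilon_t=2\sqrt{\|u_t-u_\star\|/\|u_\star\|}$ or with $\epsilon_t\propto F_0(u_t)^{1/4}$. There is a signal such that, for every $T$,*
$$\limsup_{u_0\to u_\star}\ \|u_T-u_\star\|/\|u_0-u_\star\|\ge p^T.$$

*Proof.* The squared row norms of $\tilde A$ average to $d$, so some $\|\tilde a_i\|^2\ge d$. Take $u_\star$ orthogonal to $\tilde a_i$ and to no other row. At $u=u_\star+h$ with $h$ small, $F_0(u)=\|h\|^2/2$, so both rules give $\epsilon\asymp\|h\|^{1/2}$. The $i$th value of $\phi$ in (1) is then $(1+o(1))\tilde a_i^\top h$. For $j\ne i$, the $j$th value is $z_j+O(\epsilon\|h\|)$. Hence the update is differentiable at $u_\star$, with derivative $\tilde a_i\tilde a_i^\top/n$. The chain rule finishes the proof. ∎

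These schedules therefore have no uniform superlinear rate. We next determine what the best schedule can do.

## IV. Theoretical Analysis

Section IV-A gives the assumptions and Section IV-B the main theorems. Their proofs follow in Sections IV-C and IV-D, with supporting results proved in Section IV-E. We use none of the estimates in [14].

### A. Assumptions

**Assumption 1 (Gaussian measurements).** The entries of $A$ are i.i.d. $N(0,1)$.

**Assumption 2 (Arbitrary noiseless signal).** The observations are $y=|\tilde Au_\star|$, where $u_\star\ne0$ may depend on $A$.

### B. Main Theorems

For a radius $\delta_0$, define the worst-case contraction of BWGD by
$$R_T=\sup\left\{\frac{\|u_T-u_\star\|}{\|u_0-u_\star\|}:\ u_\star,u_0\in\mathbb R^d,\ \ 0<\|u_0-u_\star\|\le\delta_0\|u_\star\|\right\},$$
and put $\lambda_T=p\sqrt{\log(T/p)/T}$.

**Theorem 1.** *There are absolute constants $\delta_0,C_\star,c,C>0$ such that, if $n\ge C_\star d$, the following hold with probability at least $1-Cd^{-2}$.*

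*(a) $R_T\le e^{C\log^2(1/p)}(C\lambda_T)^T$ for $1\le T\le4d$, and $R_T=0$ for $T\ge3d+C\log n$.*

*(b) $R_T\ge(c\lambda_T)^T$ for $\log(1/p)\le T\le d/2$.*

*In particular, $R_T^{1/T}\asymp\lambda_T$ for $\log^2(1/p)\le T\le d/2$.*

**Theorem 2.** *Fix $T\ge1$, $B\ge1$ and $\delta\in(0,1]$. Let $d\to\infty$ with $d/n\to p\in(0,1)$. With probability tending to one, there are $u_\star\neq0$ and $u_0$ with $\|u_0-u_\star\|\le\delta\|u_\star\|$ such that every damped run and every $B$-bounded run from $u_0$ satisfies*
$$\min_\pm\|u_T\pm u_\star\|\ge\frac\delta4\left(\frac{p}{4\sqrt T}\right)^T\|u_\star\|.$$

We comment on three points.

**Convergence rate:** For fixed $p\le1/C_\star$, both theorems give $\exp(-(\frac12+o(1))T\log T)$. Inverting this yields the iteration count in Section I-A. In particular, no bound $K\exp(-aq^T)$ with $a>0$ and $q>1$ holds uniformly over signals and dimensions.

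**Value of smoothing:** As $T$ grows, the best schedule improves on the worst case of BWGD by at most a factor $O(\sqrt{\log(T/p)})$ per step.

**Scope:** The hard signals depend on $A$, so the theorems do not conflict with faster rates for a signal fixed in advance. As in [14], the initial point is constrained only by its distance to the signal.

### C. Proof of Theorem 1

The upper bound rests on the fact that only $O(d)$ measurements can be very small, and that each one affects only $O(1)$ iterations. For the lower bound, we build a chain of blocks and show that BWGD follows it.

Put $W=P-pI$. For $0<s\le n$ and a large absolute constant $C_0\geq1$, define the increasing functions
$$h(s)=s\log(en/s),\qquad\omega(s)=C_0\big(\sqrt{d\,h(s)}+h(s)\big)/n.$$

**Lemma 1.** *If $n>d$, then with probability at least $1-Cn^{-2}$, every nonempty $R$ satisfies $\|W_{RR}\|\le\omega(|R|)$.*

Fix an absolute $\beta>0$ with $\omega(\beta n)\le1/32$. For $p\le1/32$ and $|R|\le\beta n$, Lemma 1 gives $\|P_{RR}\|\le1/16$. Therefore
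$$\|Px_R\|\le\|x_R\|/4\ \text{ for all }x,\qquad\|v_R\|\le\|v\|/4\ \text{ for all }v\in\operatorname{range}P.\tag{5}$$

**Lemma 2.** *If $n\ge C_\star d$, the following holds with probability at least $1-Ce^{-d}$. For all $u\ne0$ and all integers $2d\le s\le n$, fewer than $s$ indices satisfy $|\tilde a_i^\top u|\le c_0(s/n)^2\|u\|$, where $c_0=e^{-5}/4$.*

**Proposition 2.** *Let $n\ge C_\star d$ and $\log(1/p)\le T\le d/2$. Put*
$$k=\Big\lfloor\frac{d-1}{T+2}\Big\rfloor,\qquad\lambda=\frac{\sqrt{dk\log(n/k)}}{16n}.$$
*On the event of Lemma 1, outside a further event of probability $Cd^{-3}$, there are disjoint $k$-sets $S_0,\dots,S_{T+1}$ and vectors $x_j$, equal to $\pm\lambda^j$ on $S_j$ and zero elsewhere, such that*
$$(Px_j)_i/x_{j+1,i}\ge1\qquad(i\in S_{j+1},\ 0\le j\le T).\tag{6}$$

We work on the intersection of these events, taking a union bound over $T$.

*Proof of Theorem 1(a).* Scale so that $\|u_\star\|=1$, and write $b_t=\|f_t\|$ for $t\ge1$.

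**Geometric decay:** Suppose $\|e_t\|\le\delta_0\sqrt n$, and put $\tau_0=c_0\beta^2/4$. By Lemma 2, at most $\beta n/2$ indices have $|z_i|\le\tau_0$. If $\delta_0\le1/2$ is small enough, at most $\beta n/2$ have $|e_{t,i}|>\tau_0$. By (3), $f_{t+1}$ has at most $\beta n$ nonzero entries. Then (5) gives $\|e_{t+1}\|\le b_{t+1}/2\le\|e_t\|/2$. By induction,
$$\|e_t\|\le b_t/2,\qquad b_{t+1}\le b_t/2,\qquad b_t\le2^{-t}\sqrt n.\tag{7}$$

**Termination:** Let $N=\{i:|z_i|\le c_0p^2\}$. Lemma 2 gives $|N|<2d$. For $t\ge C\log n$, (7) shows that $f_t$ is supported on $N$. The number of such $t$ with $b_t>0$ equals
$$\sum_{i\in N}\sum_t f_{t,i}^2/b_t^2\le\tfrac43|N|\le\tfrac83d,$$
because the nonzero terms of each inner sum are at most one and grow by a factor of at least four. Once $b_t=0$, we have $u_t=u_\star$.

**One step:** Fix $T\le4d$. We may assume $b_T>0$. Let $k=\lceil d/T\rceil\le5d/T$. We use the standard block decomposition from compressed sensing. Sort the entries of a vector $x$ by magnitude and cut them into groups of $k$. The norms of the groups sum to at most $\|x\|+\|x\|_1/\sqrt k$. For $1\le t\le T$, define
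$$\Phi_t=\frac1k\sum_i\frac{\sqrt k|z_i|}{b_t}\,\mathbf 1\big(\sqrt k|z_i|<b_t\big).$$
The entries of $f_t$ of magnitude at least $b_t/\sqrt k$ contribute at most $\sqrt k\,b_t$ to $\|f_t\|_1$. The others contribute at most $\sqrt k\,b_t\Phi_t$. Applying Lemma 1 to each pair of groups gives
$$|\langle f_{t+1},Wf_t\rangle|\le\omega(2k)(2+\Phi_t)(2+\Phi_{t+1})\,b_tb_{t+1}.$$
By (2) and (3), $b_{t+1}^2\le2p\langle f_{t+1},f_t\rangle+2\langle f_{t+1},Wf_t\rangle$. Both $f_t$ and $f_{t+1}$ are restrictions of $z$, so $\langle f_{t+1},f_t\rangle\le b_{t+1}^2$. Since $p\le1/4$,
$$b_{t+1}\le4\omega(2k)(2+\Phi_t)(2+\Phi_{t+1})\,b_t\qquad(1\le t<T).\tag{8}$$

**Multiplying the steps:** Put $L=\log(T/p)$. We always have $\Phi_t\le n/k\le e^L$. For $t>CL$, (7) gives $b_t/\sqrt k\le c_0p^2$, so only indices in $N$ contribute to $\Phi_t$. The contributions of one index are less than $1/k$ and at least double at each step. Hence $\sum_{t>CL}\Phi_t\le2|N|/k\le4T$, and
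$$\prod_{t\le T}(2+\Phi_t)\le e^{CL^2}\,2^Te^{2T}.$$
We also have $\omega(2k)\le C\lambda_T(1+\sqrt{L/T})$, where $(1+\sqrt{L/T})^T\le e^{L+T}$ and $1/\lambda_T\le e^L$. Multiplying (8) and using $b_1\le\|e_0\|$ gives $\|e_T\|\le e^{CL^2}(C\lambda_T)^T\|e_0\|$. Finally, $L^2\le2\log^2(1/p)+CT$. ∎

*Proof of Theorem 1(b).* Take $k,\lambda,S_j,x_j$ from Proposition 2, and put $\bar\omega=\omega(2k)$. We have $d/(8T)\le k\le d/T$. Since $T\ge\log(1/p)$, we also have $k\log(n/k)\le Cd$. Therefore, with constants independent of $C_\star$,
$$c\lambda_T\le\lambda\le\bar\omega\le C\lambda,\qquad \bar\omega\le Cp.$$
For $a\le1$, we have $h(ak)\le a\log(e/a)h(k)$. We can thus fix an absolute $\gamma\le1/2$, and then enlarge $C_\star$, so that
$$\omega(3\gamma^2k)\le\lambda/16,\qquad\bar\omega\le\gamma/32.\tag{9}$$

**The signal:** We discard the coordinates that later blocks would disturb. Let
$$D_j=\{i\in S_j:\ |(Wx_t)_i|>\lambda^j/8\text{ for some }t\ge j\}.$$
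By Lemma 1,
$$|D_j|\le64\lambda^{-2j}\sum_{t\ge j}\bar\omega^2k\lambda^{2t}\le128\bar\omega^2k\le\gamma^2k/4.$$
On $U=\bigcup_jS_j$, prescribe $z_i=x_{j,i}$ for $i\in S_j\setminus D_j$ and $z_i=0$ for $i\in D_j$.

Almost surely every $d$ rows of $\tilde A$ are independent, and $|U|\le d-1$. Hence some $u'$ has the prescribed measurements on $U$, and some $\bar u$ is orthogonal to exactly the rows in $U$. Set $u_\star=u'+K\bar u$. Put $f_0=z_{S_0}$ and define $u_0$ by $e_0=2Pf_0$. For large $K$, we have $\|u_0-u_\star\|\le\delta_0\|u_\star\|$ and $|z_i|>2\|z_U\|$ outside $U$. By (2) and induction, no sign outside $U$ is ever wrong.

**Following the chain:** Write $f_t=x_t+\Delta_t+r_t$, where $\Delta_t$ is supported on $S_0\cup\dots\cup S_t$ and $r_t$ on the later blocks. The norms of the blocks of $r_t$ sum to at most $2\sqrt k\lambda^{t+1}$. We claim that
$$\|\Delta_t\|\le\gamma\sqrt k\,\lambda^t\qquad(0\le t\le T+1).\tag{10}$$
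The bound on $|D_0|$ gives this for $t=0$. Assume it for some $t\le T$. The nonzero entries of $\Delta_t$ have magnitude at least $\lambda^t$, so there are at most $\gamma^2k$ of them. With $\xi=W(\Delta_t+r_t)$,
$$e_t=2pf_t+2Wx_t+2\xi.$$
Let $M=\operatorname{supp}(\Delta_{t+1})\setminus D_{t+1}$. Each $i\in M$ is of one of two kinds.

1. It lies in $S_{t+1}\setminus D_{t+1}$ and its sign is correct at time $t$. By (6), $1\ge e_{t,i}/z_i\ge2+2\xi_i/z_i$.
2. It lies in $S_j\setminus D_j$ for some $j\le t$ and its sign is wrong at time $t$. Then $1\le e_{t,i}/z_i\le2p+\frac14+2\xi_i/z_i$.

In both cases $|z_i|\le4|\xi_i|$.

Choose $R\subseteq M$ of size $\min(|M|,\lfloor\gamma^2k\rfloor+1)\le k$. If $\Delta_t\ne0$, then $\gamma^2k\ge1$, so $|R\cup\operatorname{supp}\Delta_t|\le3\gamma^2k$. Whether or not $\Delta_t$ vanishes, Lemma 1 and (9) give
$$\|z_R\|\le4\omega(3\gamma^2k)\,\gamma\sqrt k\lambda^t+8\bar\omega\sqrt k\lambda^{t+1}\le\tfrac\gamma2\sqrt k\lambda^{t+1}.$$
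On $R$ we have $|z_i|\ge\lambda^{t+1}$. Hence $|R|\le\gamma^2k/4$, which forces $R=M$. Adding the contribution of $D_{t+1}$ proves (10) at time $t+1$.

By (3) and (10), $\|e_T\|\ge\|f_{T+1}\|\ge\frac12\sqrt k\lambda^{T+1}$. Also $\|e_0\|\le2\sqrt k$, so $R_T\ge\lambda^{T+1}/4$. The extra factor is absorbed because $\lambda\ge cp/\sqrt T\ge ce^{-2T}$. ∎

### D. Proof of Theorem 2

The proof has four steps. We (1) plant a signal with $T$ scales, (2) bound the error in a scalar model, (3) relate that model to the matrix, and (4) cover all parameter choices by compactness. In this section $p$ is the limit of $d/n$. Put
$$\sigma_j=\frac\delta3\Big(\frac p{4\sqrt T}\Big)^j,\qquad Z\sim\Big(1-\frac p2\Big)N(0,1)+\frac p{2T}\sum_{j=0}^{T-1}N(0,\sigma_j^2).$$
Then $1/2\le\mathbb EZ^2\le1$. Let $G_0,\dots,G_T$ be standard Gaussians, independent of each other and of $Z$.

We need three lemmas. The first describes one multiplication by a random projection.

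**Lemma 3.** *Let $P$ be a uniformly random projection of rank $r$ in dimension $m$, where $0<r<m$, and let $q$ be a fixed unit vector. Then*
$$Pq=\pi q+\sqrt{\pi(1-\pi)}\,w,$$
*where $\pi\sim\mathrm{Beta}(\frac r2,\frac{m-r}2)$ and $w$ is an independent uniform unit vector in $q^\perp$. On $\operatorname{span}(q,w)$, $P$ is the projection onto $\sqrt\pi q+\sqrt{1-\pi}\,w$. Given $(\pi,w)$, it is uniform of rank $r-1$ on the orthogonal complement.*

**Lemma 4.** *Let $z'\in\mathbb R^n$ have i.i.d. entries distributed as $Z$. Let $P'$ project onto the span of $z'$ and $d-1$ further independent standard Gaussian vectors. These can be coupled with $A$ so that $\|P-P'\|\to0$ in probability.*

**Lemma 5.** *Let $t<T$ and $\sum_{s\le t}\theta_s^2\le\sigma_t^{-2}$. Every function $\hat Z$ of $|Z|$ and $(G_s+\theta_sZ)_{s\le t}$ satisfies $\mathbb E(Z-\hat Z)^2\ge\sigma_{t+1}^2/p$.*

*Proof of Theorem 2.*

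**Step 1: The instance.** Let $g_0$ be the first Gaussian vector in Lemma 4, and define
$$\tilde Au_\star=Pz',\qquad\tilde Au_0=P(z'+\tfrac\delta2g_0).$$
These differ from $z'$ and $z'+\frac\delta2g_0$ by $o(1)$. Here and below, $o(1)$ means convergence to zero in $\|\cdot\|_n$, in probability. Thus $\|u_\star\|^2\to\mathbb EZ^2$ and $\|u_0-u_\star\|\to\delta/2$, so the initial condition holds with probability tending to one.

**Step 2: A scalar model.** Put $\mu_t=d\epsilon_t$. The parameters $\vartheta=(\alpha,\alpha',\mu)$ of (4) lie in the compact space $\Theta=[-B,B]^{T(T+1)}\times[0,\infty]^T$. Fix $\vartheta\in\Theta$. In $L^2(Z,G_0,\dots,G_T)$, set $V_0=Z+\frac\delta2G_0$ and
$$X_t=\phi(V_t,|Z|,\mu_t),\qquad V_{t+1}=\sum_{s\le t}\big(\alpha_{ts}V_s+\alpha'_{ts}(V_s-\mathsf PX_s)\big).\tag{11}$$
The operator $\mathsf P$ is constructed below. We have $X_t\in L^2$ because $|\phi(v,y,\mu)|\le\max(|v|,y)$. If $V_t=0$ for some $t<T$, we stop and call $\vartheta$ *degenerate*. Put
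$$\mathcal K_t=\operatorname{span}\{V_0,X_s,\mathsf PX_s:s<t\},\qquad\mathcal M_t=\mathcal K_t+\mathbb RZ,\qquad\rho_t=\operatorname{dist}(Z,\mathcal K_t).$$
Note that $V_t\in\mathcal K_t$. We maintain three properties.

- (i) $\mathsf P$ is an orthogonal projection on $\mathcal M_t$. It fixes $Z,V_0,\dots,V_t$ and leaves $\mathcal K_t$ invariant.
- (ii) Every nonzero element of its range is almost surely nonzero.
- (iii) Every element of $\mathcal K_t$ is a function of $|Z|$ and $(G_s+\theta_sZ)_{s\le t}$, for constants satisfying $\sum_{s\le t}\theta_s^2\le\rho_t^{-2}\le\sigma_t^{-2}$.

At $t=0$, take $\mathsf P$ to be the identity and $\theta_0=2/\delta$. The properties hold because $\rho_0^{-2}=1/\mathbb EZ^2+4/\delta^2\le9/\delta^2$.

Suppose they hold at some $t<T$. If $X_t\in\mathcal K_t$, the spaces do not change, and we put $\theta_{t+1}=0$. Otherwise, Lemma 5 gives
$$m^2:=\operatorname{dist}(Z,\mathcal K_t+\mathbb RX_t)^2\ge\sigma_{t+1}^2/p>0,$$
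so $X_t\notin\mathcal M_t$. Let $Z^\perp$ be the component of $Z$ orthogonal to $\mathcal K_t$. By (i), $\mathsf PZ^\perp=Z^\perp$. The component of $X_t$ orthogonal to $\mathcal K_t$ is a nonzero multiple of
$$Y=Q+aZ^\perp,$$
where $a\in\mathbb R$ and $Q$ is a unit vector orthogonal to $\mathcal M_t$. Computing the distance from $Z^\perp$ to the line through $Y$ gives $m^{-2}=\rho_t^{-2}+a^2$.

Extend $\mathsf P$ to $\operatorname{span}(Q,G_{t+1})$ as the projection onto $H=\sqrt p\,Q+\sqrt{1-p}\,G_{t+1}$. This preserves (i). It also preserves (ii), since each new element of the range has an independent Gaussian summand.

The space $\mathcal K_{t+1}$ is the orthogonal sum of $\mathcal K_t$ and the lines through $\mathsf PY=\sqrt pH+aZ^\perp$ and $Y-\mathsf PY$. The last line is orthogonal to $Z$. The same distance computation therefore gives
$$\rho_{t+1}^{-2}=\rho_t^{-2}+a^2/p\le m^{-2}/p\le\sigma_{t+1}^{-2}.$$
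Finally,
$$\mathsf PY-pY=\sqrt{p(1-p)}\,\big(G_{t+1}+\theta_{t+1}Z^\perp\big),\qquad\theta_{t+1}=a\sqrt{(1-p)/p}.$$
Both $Y$ and $Z-Z^\perp$ are functions of the variables listed in (iii) at time $t$, and $\theta_{t+1}^2\le a^2/p$. This proves (iii) at time $t+1$.

For nondegenerate $\vartheta$, we conclude that
$$\|Z\pm V_T\|_{L^2}\ge\sigma_T.\tag{12}$$
The parameters of damped runs, with $\mu_t=\infty$ allowed, form a compact subset of $\Theta$. None of them is degenerate. Indeed, if $V_t\ne0$, then
$$\mathbb E[V_{t+1}V_t]=(1-\eta_t)\mathbb EV_t^2+\eta_t\mathbb E[X_tV_t]>0.$$

**Step 3: Returning to the matrix.** We construct $g_1,\dots,g_T$ so that the rows $(z'_i,g_{0,i},\dots,g_{T,i})$ are i.i.d. copies of $(Z,G_0,\dots,G_T)$. For $X\in L^2$, let $[X]\in\mathbb R^n$ be its evaluation on these rows. By the law of large numbers, $[X]^\top[X']/n\to\mathbb E[XX']$. We arrange that
$$P'[X]=[\mathsf PX]+o(1)\qquad\text{for each }X\in\mathcal M_t.\tag{13}$$

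Along the way we maintain a $P'$-invariant subspace $E_t$. It has a basis within $o(1)$ of the evaluations of a basis of $\mathcal M_t$. Given everything revealed so far, $P'$ is uniform on $E_t^\perp$. These statements and (13) hold for $E_0=\operatorname{span}(z',g_0)$.

If $X_t\in\mathcal K_t$, draw $g_{t+1}$ independently and keep $E_{t+1}=E_t$. Otherwise, let $q$ be the normalized projection of $[Q]$ onto $E_t^\perp$. Since $Q\perp\mathcal M_t$, we have $\sqrt n\,q=[Q]+o(1)$. Apply Lemma 3 to $q$ in $E_t^\perp$, and note that $\pi\to p$.

Multiply $w$ by an independent chi variable with $n-\dim E_t-1$ degrees of freedom, and add an independent standard Gaussian vector in $E_t+\mathbb Rq$. The result $g_{t+1}$ is standard Gaussian and independent of the past, and $g_{t+1}=\sqrt n\,w+o(1)$. Set $E_{t+1}=E_t+\operatorname{span}(q,w)$. Lemma 3 gives (13) for $Q$ and $G_{t+1}$, which completes the induction. By Lemma 4, (13) also holds with $P$ in place of $P'$.

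**Step 4: All parameters at once.** Give $[0,\infty]$ the metric $|\arctan\mu-\arctan\mu'|$. We first record a continuity property. Suppose $V_t\ne0$ and $\tau>0$. There is a deterministic $\tau'>0$ such that, with probability tending to one,
$$\big\|(\phi(v_i,y'_i,\mu'_i))_{i\le n}-[X_t]\big\|_n\le\tau\tag{14}$$
simultaneously for all $v$ and $y'\ge0$ within $\tau'$ of $[V_t]$ and $|z'|$ in $\|\cdot\|_n$, and all $\mu'_i$ within $\tau'$ of $\mu_t$.

To see this, use (ii) to choose $K$ so that $V_t^2+Z^2$ has small expectation outside the event $\{1/K\le|V_t|\le K,\ |Z|\le K\}$. By the bound $|\phi|\le\max(|v|,y)$ and the law of large numbers, rows outside this event contribute little to (14). At most $2\tau'n$ rows are perturbed by more than $\sqrt{\tau'}$. Those inside the event contribute $O(K\sqrt{\tau'})$, by the same bound. On the remaining rows, use the uniform continuity of $\phi$ on compact subsets of $\{v\ne0\}\times[0,\infty)\times[0,\infty]$.

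By Lemma 1, $\|\tilde a_i\|^2/d=nP_{ii}/d\to1$ uniformly in $i$. Hence $\epsilon\|\tilde a_i\|^2$ and $\epsilon d$ are asymptotically close in our metric, uniformly in $i$ and $\epsilon$.

Now compare (1) and (4) with (11), using (13), (14) and induction on $t$. For every $\tau>0$, we obtain a deterministic neighborhood of $\vartheta$ with the following property. With probability tending to one, *all* runs with parameters in that neighborhood satisfy $\|\tilde Au_t-[V_t]\|_n\le\tau$, up to time $T$ or the stopping time.

If $\vartheta$ is degenerate, a small $\tau$ forces $\|u_t\|<\|u_\star\|/B$ at the stopping time, so none of these runs is $B$-bounded. Otherwise, (12) and a small $\tau$ give $\|u_T\pm u_\star\|\ge\frac34\sigma_T\|u_\star\|$ for all of them. Finitely many neighborhoods cover $\Theta$, and finitely many with nondegenerate centers cover the damped parameters. The pair $(u_\star,u_0)$ does not depend on $\vartheta$, so a union bound completes the proof. ∎

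### E. Supplemental Proofs

#### 1) Properties of the sensing vectors

Lemmas 1–3 follow from standard arguments.

*Proof of Lemma 1.* For a fixed unit vector $x$, the quantity $x^\top Px$ is distributed as $\sum_{i\le d}g_i^2/\sum_{i\le n}g_i^2$, with $g$ standard Gaussian. We use the bound $\Pr(|\chi_m^2-m|>2\sqrt{m\tau}+2\tau)\le2e^{-\tau}$ from [13]. It gives $|x^\top Wx|\le C(\sqrt{d\tau}+\tau)/n$ with probability at least $1-4e^{-\tau}$. (For $\tau\ge cn$ this is trivial.)

Take $\tau=10h(s)$ and a $1/4$-net of the unit sphere of each $s$-dimensional coordinate subspace. These nets have at most $\binom ns9^s\le e^{4h(s)}$ points in total, and $\|W_{RR}\|$ is at most twice the maximum of $|x^\top Wx|$ over the corresponding net. Sum over $s$, using $h(s)\ge\log n$. ∎

*Proof of Lemma 2.* We may assume $d\ge4$. An $s\times d$ standard Gaussian matrix with $s\ge d+4$ satisfies
$$\Pr\Big(\sigma_{\min}\le\tau\,\frac{s-d+1}{e\sqrt s}\Big)\le\tau^{s-d+1}\qquad(0<\tau\le1),$$
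by [5], in the form given in [11, Section 10]. Take $s\ge2d$ and $\tau=e^{-4}(s/n)^2$. Except with probability $(en/s)^s\tau^{s/2}=e^{-s}$, every $s$-row submatrix of $A$ has $\sigma_{\min}>\tau\sqrt s/(2e)$. Also $\|A\|\le2\sqrt n$ except with probability $e^{-cn}$ [6]. Then every $s$-set $R$ satisfies $\|(\tilde Au)_R\|>c_0(s/n)^2\sqrt s\,\|u\|$ for all $u\ne0$. Sum the failure probabilities over $s$. ∎

*Proof of Lemma 3.* Put $\pi=q^\top Pq=\|Pq\|^2$. It has the stated Beta law, and the formula for $Pq$ defines a unit vector $w\perp q$. Since $P^2q=Pq$, the plane $\operatorname{span}(q,w)$ is invariant, and there $P$ projects onto $Pq$. The law of $P$ is invariant under orthogonal maps fixing $q$. Its conditional law given $(\pi,w)$ is invariant under those fixing $q$ and $w$. This gives the remaining claims. ∎

#### 2) Proof of Proposition 2

Put $L=\log(n/k)\ge\log C_\star$. We begin with a consequence of (5). Let $U$ and $J$ be disjoint with $|U\cup J|\le\beta n$. Let $x$ be supported on $J$, let $x'$ be supported on $U$, and let $v\in\operatorname{range}P$. Then $\|v_{(U\cup J)^c}\|\ge\|v_J\|$, so
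$$\|x-x'-v\|^2\ge\|x-v_J\|^2+\|v_J\|^2\ge\|x\|^2/2.\tag{15}$$

Fix $S_0$ and $x_0$ arbitrarily, and reveal $Px_0,Px_1,\dots$ in turn. Suppose $x_0,\dots,x_j$ have been chosen using $Px_0,\dots,Px_{j-1}$. Put $K_j=\operatorname{span}\{x_l,Px_l:l<j\}$. By Lemma 3 and induction, $P$ is conditionally uniform of rank $d-j\ge d/2$ on $K_j^\perp$, which has dimension $n-2j$.

Let $x_j^\perp$ be the projection of $x_j$ onto $K_j^\perp$, and let $\Pi$ project onto $(K_j+\mathbb Rx_j)^\perp$. Let $J$ consist of the first $\lfloor\beta n/2\rfloor$ indices outside $S_0\cup\dots\cup S_j$. Stop the construction unless
$$\|x_j^\perp\|^2\ge k\lambda^{2j}/2\qquad\text{and}\qquad\Pi_{JJ}\succeq I/2.$$
These conditions depend only on the past. By (15), they always hold on the event of Lemma 1.

Lemma 3 now gives
$$Px_j=b+\|x_j^\perp\|\sqrt{\pi(1-\pi)}\;\Pi g/\|\Pi g\|,$$
where $b$ depends only on the past and on $\pi$, and $g$ is an independent standard Gaussian vector. Except with probability $Ce^{-cd}$, we have $p/4\le\pi\le1/2$ and $\|g\|\le2\sqrt n$. Let $s_i\in\{\pm1\}$ be the sign of $b_i$. On this event,
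$$s_i(\Pi g)_i\ge\sqrt L/2\quad\Longrightarrow\quad|(Px_j)_i|\ge\sqrt{\frac k2}\,\lambda^j\sqrt{\frac p8}\,\frac{\sqrt L}{4\sqrt n}=\lambda^{j+1}.\tag{16}$$

Since $\Pi_{JJ}\succeq I/2$, we can write $(\Pi g)_J=g'/\sqrt2+g''$. Here $g'$ is standard Gaussian, and $g''$ is an independent centered Gaussian with covariance at most $I$. Except with probability $e^{-cn}$, we have $\|g''\|^2\le4|J|$, so at least half of the indices in $J$ have $|g''_i|\le3$.

For large $L$, each such index meets the hypothesis of (16) whenever $s_ig'_i\ge\sqrt L$. These events are conditionally independent, and each has probability at least $e^{-2L/3}$. Their expected number is at least $\frac\beta8n^{1/3}k^{2/3}\ge2k$. By Chernoff's inequality, at least $k$ occur, except with probability $e^{-cn^{1/3}}$.

Let $S_{j+1}$ be the first $k$ indices in $J$ with $|(Px_j)_i|\ge\lambda^{j+1}$, and give $x_{j+1}$ the signs of $Px_j$ there. This choice uses only revealed vectors and satisfies (6). A union bound over $j\le T$ finishes the proof. ∎

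#### 3) The planted signal

*Proof of Lemma 4.* Let $G$ be an $n\times d$ standard Gaussian matrix and $\xi$ a uniform unit vector, independent of each other and of $z'$. Put
$$A'=G(I-\xi\xi^\top)+z'\xi^\top.$$
Its range is spanned by $z'$ and $d-1$ independent standard Gaussian vectors, so we may take $P'$ to project onto it.

Condition on the mixture components of the $z'_i$, and write $s_i^2\in(0,1]$ for their variances. With probability tending to one, at most $2d/3$ of these differ from one. Assume this; otherwise, couple arbitrarily. Given $\xi$, the rows of $A'$ are independent with laws $N(0,I-(1-s_i^2)\xi\xi^\top)$. Let $\Lambda$ be the density of $A'$, averaged over $\xi$, relative to the law of $A$. With $\xi'$ an independent copy of $\xi$, a Gaussian integral gives
$$\mathbb E\Lambda(A)^2=\mathbb E\prod_i\big(1-(1-s_i^2)^2\langle\xi,\xi'\rangle^2\big)^{-1/2}\le\mathbb E\big(1-\langle\xi,\xi'\rangle^2\big)^{-d/3}.$$
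The inner product has density proportional to $(1-x^2)^{(d-3)/2}$, so the right side tends to $\sqrt3$. The relative entropy of $A'$ with respect to $A$ is at most $\log\mathbb E\Lambda(A)^2$, and is therefore bounded.

Talagrand's inequality [22] states that the squared $2$-Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. It provides a coupling with $\mathbb E\|A-A'\|_F^2\le C$. Since $\sigma_{\min}(A)\ge(1-\sqrt p)\sqrt n/2$ with probability tending to one [6], it follows that $\|P-P'\|\to0$. ∎

*Proof of Lemma 5.* Put $s=\sum_{l\le t}\theta_l^2$ and condition on $|Z|=y$. The sign of $Z$ is uniform. The two possible densities $\psi_\pm$ of the observations satisfy $\int\sqrt{\psi_+\psi_-}=e^{-sy^2/2}$. The posterior standard deviation of the sign is $2\sqrt{\psi_+\psi_-}/(\psi_++\psi_-)$, so its mean is $e^{-sy^2/2}$. By Jensen's inequality, the mean posterior variance is at least $e^{-sy^2}$. Keeping only the mixture component of variance $\sigma_t^2$,
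$$\mathbb E(Z-\hat Z)^2\ge\mathbb E\big[Z^2e^{-sZ^2}\big]\ge\frac p{2T}\,\frac{\sigma_t^2}{(1+2s\sigma_t^2)^{3/2}}\ge\frac{p\,\sigma_t^2}{16T}=\frac{\sigma_{t+1}^2}p.\qquad∎$$

## V. Conclusion

Uniformly over signals, BWGD converges at the rate $T^{-(1/2+o(1))T}$, and no smoothing schedule improves the exponent. The obstruction is a hierarchy of small measurements, which a signal can create because it controls $d-1$ of them. Guarantees of order greater than one, such as the order $5/4$ of [14], must therefore depend on the signal or the dimension.

Two questions remain open. First, Theorem 2 fixes $T$ before letting $d$ grow, while Theorem 1 reaches $T=d/2$. It would be useful to cover all schedules over that longer range. Second, we do not know whether smoothing or momentum can remove the factor $\sqrt{\log(T/p)}$ per step, which is necessary for BWGD itself.
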